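# The Price of Unknown Sparsity and Jump Activity in Large Volatility Matrix Estimation under Noise, Jumps, and Asynchronization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimators of a large sparse integrated volatility matrix use one threshold against jumps and another for sparsity. The proper size of the second depends on the unknown activity of the jumps. This paper asks whether optimal accuracy is possible when neither the sparsity nor the activity is known. We consider $p$ assets, with $p\ge n$ polynomial in the sampling frequency $n$, observed asynchronously under independent noise with three moments. The spot volatility matrix has bounded row sums and is mildly regular, and the jumps are independent of the continuous part. First, we find the minimax rate within a factor $\log n$. Then, we show that it is attained adaptively if either the sparsity or the activity is known, and we locate the boundary beyond which joint adaptation fails. Finally, we show that knowing neither costs a factor $n^{1/10}$ for Lévy prices, and between $n^{1/10}$ and $n^{0.11}$ in general, up to logarithms. In particular, there are two classes, each estimable at rate $n^{-1/10}\log n$, on whose union no estimator is uniformly consistent. Our estimators require exhaustive search.

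**Keywords:** high-frequency data; adaptive estimation; minimax rate; jump activity; large integrated volatility matrix

**MSC:** 60G51; 62C20; 62G05; 62H12

## 1. Introduction

Transaction records make it possible to measure the covariation of many assets within one day. The recorded prices are noisy, they jump, and different assets trade at different times. When the assets outnumber the observations, the integrated volatility matrix is usually assumed to be sparse.

For continuous prices, the theory is well developed. Reference [2] thresholded a two-scale estimator with entrywise rate $n^{-1/6}$. Reference [3] established the minimax rate, which is governed by $n^{-1/4}\sqrt{\log p}$, and pointed to the data-driven choice of tuning parameters as an open issue. Reference [4] adapted the threshold to the variability of each entry.

Jumps are commonly removed by truncation [5], combined with pre-averaging [6] when there is noise; see [7] for two assets. For many assets, [8] allowed heavy tails and jumps of finite activity. Guo, Li and Tang [1], whose paper is our starting point, proposed two successive thresholds for jumps of finite variation. More active jumps cannot be removed completely. For one asset without noise, [9] showed that jumps of activity $r>1$ slow down every estimator, and [10] treated two assets.

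This creates a difficulty for the two-threshold scheme. The second threshold has to exceed the bias left by the first, and that bias depends on $r$. A small entry may be a weak diffusive covariance, or it may be the trace of many small co-jumps. A similar adaptation question was raised for sparse covariance deconvolution in [11]. To our knowledge, it has not been answered for volatility matrices.

This paper answers it in the model of Section 2. Besides the conditions on noise and sampling, that model assumes bounded row sums and mild regularity of the spot volatility, and independence of the continuous and jump parts. Let $n\le p\le n^A$ and $\lambda=n^{-1/4}\sqrt{\log n}$.

First, with at most $M$ nonzero entries per row and activity at most $r\in[1,2]$ for each asset, the minimax rate is
$$1\wedge\max\{M\lambda,\ M^{r/2}\lambda^{2-r}\},$$
within a factor $\log n$. We reach it by truncating the returns of portfolios. Estimators that work entry by entry pay $M$ in place of $M^{r/2}$. Weak sparsity is also covered.

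Second, knowledge of either the sparsity or the activity suffices to attain this rate. On a rectangle of parameters where both are unknown, and where the rate at the sparsest and most active corner decays polynomially, it can be attained if and only if the jumps do not affect it.

Finally, over all parameters, the unavoidable loss is $n^{1/10}$ for Lévy prices and lies between $n^{1/10}$ and $n^{0.11}$ in general, up to logarithms.

Several tools are borrowed. Selection of the smallest class that fits the data follows Lepski [12], and the description of adaptation by pairs of classes follows [13]. The Fourier cancellation in Lemma 4 originates in [9], where both competing models have the same activity; we need a version with unequal activities. Lemma 5 adapts [3,14]. Robust estimation through projections appears in [15], and the comparison of two frequencies in [16].

Section 2 describes the model and the data. Section 3 constructs the estimators. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

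## 2. Methodology

Throughout, $A\ge2$ is fixed, $n\le p\le n^A$, and $n$ is sufficiently large. The positive constants $c_0,c_1,C$ depend only on $A$. We write $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_\infty$ for the largest absolute row sum. For symmetric matrices, $\|\cdot\|_2\le\|\cdot\|_\infty$.

### 2.1. Price Model

The vector of log prices on $[0,1]$ is $\mathbf X=\mathbf X^c+\mathbf X^d$, where
$$d\mathbf X^c(t)=\mathbf b(t)dt+\sigma(t)^Td\mathbf W(t),\qquad dX_i^d(t)=\int_{|x_i|\le1}x_i(\mu-\nu)(dt,dx)+\int_{|x_i|>1}x_i\,\mu(dt,dx).$$
Here $\mathbf W$ is a standard Brownian motion, and the jump measure $\mu$ has compensator $\nu(dt,dx)=dt\,F_t(dx)$. With $c(t)=\sigma(t)^T\sigma(t)$, the target is $\Gamma=\int_0^1c(t)\,dt$.

**Assumption 1.**

(i) The processes $\mathbf X^c$ and $\mathbf X^d$ are defined with respect to independent filtrations $\mathcal F^c$ and $\mathcal F^d$.

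(ii) For all $i$ and $t$, $|b_i(t)|\le A$ and $\|c(t)\|_\infty\le A$.

(iii) For every $t_0$ there is an $\mathcal F^c_{t_0}$-measurable process $\bar\sigma$ such that, for all $t\ge t_0$ and $w\in\mathbb R^p$,
$$E\big[|(\sigma(t)-\bar\sigma(t))w|^2\,\big|\,\mathcal F^c_{t_0}\big]\le A(t-t_0)^{1/2}|w|^2 .$$

**Remark 1.** Independence of the two parts is also assumed in [1], whereas the bound on row sums is not. Condition (iii) holds for arbitrarily rough volatility that is independent of $\mathbf W$, since its path can be included in $\mathcal F_0^c$. It also permits leverage when $\sigma$ is $1/4$-Hölder in conditional mean square.

### 2.2. Observed Data

We observe $Y_i(t_{i,l})=X_i(t_{i,l})+\epsilon_i(t_{i,l})$ at known deterministic times $t_{i,l}$.

**Assumption 2.** Every subinterval of $[0,1]$ of length $A/n$ contains an observation of each asset. The noises are mutually independent and independent of $\mathcal F^c_1\vee\mathcal F^d_1$. For each asset they are identically distributed, with mean zero and $E|\epsilon_i|^3\le A$.

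## 3. The Estimator of the Large Volatility Matrix

Let $\theta=(M,\delta,r)$ with $M\ge4$, $0\le\delta\le1$ and $1\le r\le2$. We set $0^0=0$.

**Assumption 3.** Almost surely, for all $i$ and $t$,
$$\sum_{j=1}^p|\Gamma_{ij}|^\delta\le M,\qquad \int(|x_i|^r\wedge1)F_t(dx)\le A. \tag{1}$$

Let $\mathcal P(\theta)$ be the class of models satisfying Assumptions 1–3. Let $\mathcal L(\theta)$ be its Lévy subclass, in which $\mathbf b,c,F$ are constant and nonrandom. The case $r=1$ covers jumps of finite variation.

For real $s\ge1$, put
$$J_r(s)=s^{r/2}\lambda^{2-r},\qquad \rho_r(s)=\max\{s\lambda,J_r(s)\}.$$
Both increase in $s$ and in $r$, and $\log J_r(s)$ is affine in $r$. Let $s_\theta$ be the largest $s\ge1$ with $\rho_r(s)\le1$ and $s^{1-\delta}\rho_r(s)^\delta\le M$. Define
$$\Psi(\theta)=\rho_r(s_\theta)=1\wedge\max\Big\{M\lambda^{1-\delta},\ \big(M^r\lambda^{2(2-r)(1-\delta)}\big)^{1/(2-\delta(2-r))}\Big\}. \tag{2}$$
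The second expression follows by solving $s^{1-\delta}f(s)^\delta=M$ for $f(s)=s\lambda$ and for $f=J_r$.

The estimator is built in three steps.

*First, we synchronize and pre-average.* Let $m=\lfloor\sqrt{n/(4A)}\rfloor$ and $h=1/m$. Divide $(0,1]$ into $2m^2$ equal cells, and let $Y_{i,q}$ be the last observation of asset $i$ in cell $q$. For $k=0,\dots,m-2$, set
$$Z_{ik}=\sum_{l=1}^{2m-1}\sin\Big(\frac{\pi l}{2m}\Big)\big(Y_{i,2mk+2l+1}-Y_{i,2mk+2l-1}\big).$$
Define $Z'_{ik}$ in the same way from the cells $2mk+2l+2$ and $2mk+2l$, and let $Z'_k=(Z'_{ik})_i$. The two statistics use different observations, so their noises are independent.

*Second, we truncate portfolios.* Fix a bounded odd function $\phi$ with three bounded continuous derivatives and $\phi(x)=x$ on $[-1,1]$. Write $\phi_u(x)=u\phi(x/u)$. Let $\mathcal V$ be the set of $v\in\{-1,0,1\}^p$ whose number $s=s(v)$ of nonzero entries lies in $[1,1/\lambda]$. With $u=K\lambda$, put
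$$\hat C_i(v)=\sum_k\phi_u(Z_{ik})\,\phi_{\sqrt s\,u}(v^TZ'_k).$$
A symmetric matrix $G$ is *$\theta$-compatible* if $\|G\|_\infty\le A$, its rows satisfy the sparsity bound in (1), and
$$|\hat C_i(v)-(Gv)_i|\le K_1\rho_r(s)\quad\text{for all } i \text{ and all } v\in\mathcal V\text{ with }\rho_r(s)\le1. \tag{3}$$
The constants $K$ and $K_1$ are large and depend only on $A$.

*Finally, we select.* Let $\Theta$ be a finite set of triples, and let $R:\Theta\to(0,\infty)$ be a desired risk profile. Among the triples that have a compatible matrix, let $\hat\theta$ minimize $R$. Let $\hat\Gamma$ be the lexicographically smallest $\hat\theta$-compatible matrix, or zero if no triple qualifies.

For Lévy prices we use a finer notion of compatibility. For $(a,a')\in\{(1,1),(1,-1),(0,2),(0,4)\}$, let
$$\hat\varphi_{i,v}(a,a')=\frac1{m-1}\sum_k\exp\Big\{\frac{\mathrm i}{\sqrt h}\Big(aZ_{ik}+a'\frac{v^TZ'_k}{\sqrt s}\Big)\Big\}.$$
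Given the observation times, fix a finite subset of $\mathcal L(\theta)$ whose mean vectors $E\hat\varphi$ are $\lambda$-dense, in the maximum norm, among those of $\mathcal L(\theta)$. The volatility matrix of a model $P'$ in this subset is called $\theta$-compatible if
$$|\hat\varphi_{i,v}(a,a')-E_{P'}\hat\varphi_{i,v}(a,a')|\le K_1\sqrt s\,\lambda\quad\text{for all } i,\ v\in\mathcal V,\ (a,a'). \tag{4}$$
The same selection rule then defines $\hat\Gamma^L$.

**Remark 2.** Pre-averaging must precede truncation. Equation (11) of [1] truncates raw increments at a level tending to zero. With a fixed positive noise variance, its truncated sum is then of smaller order than its noise correction, and the diagonal estimate diverges. We use no result of [1].

## 4. Asymptotic Properties

For any estimator $\check\Gamma$, define
$$\mathcal R(\check\Gamma,\theta)=\sup_{\mathcal P(\theta)}\big(E\|\check\Gamma-\Gamma\|_2^2\big)^{1/2},$$
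and define $\mathcal R^L$ with $\mathcal L(\theta)$ in place of $\mathcal P(\theta)$.

Consider triples $\theta=(M,\delta,r)$ and $\theta'=(M',\delta',r')$ with $r\ge r'$. For a weight $\alpha=\alpha(r)\in(0,1]$, let
$$\Omega_\alpha(\theta,\theta')=\Psi\big(M',\delta',\,r'+\alpha(r)(r-r')\big).$$
This combines the sparsity of the less active class with an intermediate activity. Note that $\Omega_\alpha(\theta,\theta)=\Psi(\theta)$. We use the weights $\alpha\equiv1$ and
$$\alpha_-(r)=\frac2{4-r},\qquad \alpha_+(r)=\max\Big\{\frac1r,\frac2{4-r}\Big\}.$$
The last two coincide for $r\ge4/3$.

**Theorem 1.** *Let $\Theta$ be finite, and suppose that*
$$R(\theta)\vee R(\theta')\ge\Omega_\alpha(\theta,\theta')\quad\text{for all }\theta,\theta'\in\Theta\text{ with }r\ge r'. \tag{5}$$
*If $\alpha\equiv1$, then $\mathcal R(\hat\Gamma,\theta)\le CR(\theta)$ for all $\theta\in\Theta$. If $\alpha=\alpha_+$, then $\mathcal R^L(\hat\Gamma^L,\theta)\le CR(\theta)$ for all $\theta\in\Theta$. Both bounds also hold for the loss $\|\cdot\|_\infty$.*

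**Theorem 2.** *For every estimator $\check\Gamma$ and all $\theta,\theta'$ with $r\ge r'$,*
$$\mathcal R^L(\check\Gamma,\theta)\vee\mathcal R^L(\check\Gamma,\theta')\ge\frac{c_1}{\log n}\,\Omega_{\alpha_-}(\theta,\theta').$$

**Remark 3.** Taking $\theta=\theta'$ shows that $\Psi(\theta)$ is the minimax rate on both classes, within a factor $\log n$. For Lévy prices with activities in $\{1\}\cup[4/3,2]$, the two theorems give more. Within the same factor, a risk profile is attainable if and only if it satisfies (5) with $\alpha=\alpha_-$.

For an arbitrary family $\Theta$, define the *price of adaptation* as
$$\Pi_n(\Theta)=\inf_{\check\Gamma}\sup_{\theta\in\Theta}\frac{\mathcal R(\check\Gamma,\theta)}{\Psi(\theta)} .$$
Define $\Pi_n^L(\Theta)\le\Pi_n(\Theta)$ in the same way with $\mathcal R^L$.

**Theorem 3.** *(a) If all triples in $\Theta$ share the same $r$, or all share the same $(M,\delta)$, then $\Pi_n(\Theta)\le C$.*

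*(b) Fix $\delta<1$, $0\le\eta_0<\eta_1$ and $1\le r_0<r_1\le2$. Let*
$$\Theta=\{(4n^\eta,\delta,r):\eta_0\le\eta\le\eta_1,\ r_0\le r\le r_1\},\qquad r^*=2-\frac{2}{2+\delta+4\eta_0}.$$
*Suppose that $\Psi(4n^{\eta_0},\delta,r_1)$ decays polynomially in $n$. If $r_1\le r^*$, then $\Pi_n(\Theta)\le C$. If $r_1>r^*$, then $\Pi_n^L(\Theta)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$.*

**Theorem 4.** *Let $\Theta$ be the set of all triples. Then*
$$\frac{c_1n^{1/10}}{\log n}\le\Pi_n^L(\Theta)\le Cn^{1/10},\qquad \frac{c_1n^{1/10}}{\log n}\le\Pi_n(\Theta)\le Cn^{(5-\sqrt{17})/8}\le Cn^{0.11}.$$
*Moreover, there are triples $\theta,\theta'$, depending on $n$, with $\Psi(\theta)\vee\Psi(\theta')\le Cn^{-1/10}\log n$ such that every estimator satisfies $\mathcal R^L(\check\Gamma,\theta)\vee\mathcal R^L(\check\Gamma,\theta')\ge c_1$.*

The next result explains why portfolios are needed. It applies to every pairwise estimator followed by a deterministic threshold, even when $\theta$ is known.

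**Proposition 1.** *If each entry $\check\Gamma_{ij}$ depends only on the data of assets $i$ and $j$, then*
$$\mathcal R^L(\check\Gamma,\theta)\ge\frac{c_1}{\log n}\big(1\wedge M\lambda^{(2-r)(1-\delta)}\big).$$

**Remark 4.** Co-jumps that are too small to be seen individually imitate a diffusive covariance, but they also create excess kurtosis. A competing model of lower activity can reproduce only a limited amount of that kurtosis. This is why an intermediate activity appears in Theorem 2. The frequencies $(0,2)$ and $(0,4)$ in (4) measure the kurtosis.

## 5. Proofs

The five lemmas are stated and proved after the main results.

**Proof of Theorem 1.** Let $\theta$ be a triple whose class contains the true model. By Lemma 1, or by the first part of Lemma 2 in the Lévy case, $\theta$ has a compatible matrix with probability at least $1-n^{-2}$. On this event, $R(\hat\theta)\le R(\theta)$.

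Label the pairs $(\theta,\Gamma)$ and $(\hat\theta,\hat\Gamma)$ as $(\theta_1,G)$ and $(\theta_2,G')$, with activities $r_1\ge r_2$. Let $\tilde r=r_2+\alpha(r_1)(r_1-r_2)$ and $\tilde\theta=(M_2,\delta_2,\tilde r)$. By (3), or by (4) and Lemma 2,
$$|((G-G')v)_i|\le C\rho_{\tilde r}(s(v))\quad\text{whenever }\rho_{\tilde r}(s(v))\le1. \tag{6}$$
We claim that
$$\|G-G'\|_\infty\le C\{\Psi(\theta_1)\vee\Psi(\tilde\theta)\}. \tag{7}$$
If either rate equals one, this follows from $\|G-G'\|_\infty\le2A$. Otherwise, the sparsity constraints in the definitions of $s_{\theta_1}$ and $s_{\tilde\theta}$ hold with equality.

Fix a row $i$. Let $\tau=\Psi(\theta_1)/s_{\theta_1}$ and $I=\{j:|G_{ij}|>\tau\}$. Then
$$|I|\le M_1\tau^{-\delta_1}=s_{\theta_1},\qquad \sum_{j\notin I}|G_{ij}|\le M_1\tau^{1-\delta_1}=\Psi(\theta_1).$$
Apply (6) to the vector of signs of row $i$ of $G-G'$ on $I$. Since $\tilde r\le r_1$, this gives $\sum_{j\in I}|G_{ij}-G'_{ij}|\le C\Psi(\theta_1)$. Define $I'$ from $G'$ and $\tilde\theta$ in the same way; the corresponding sums are at most $C\Psi(\tilde\theta)$. Adding the four sums proves (7).

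By (5), the right side of (7) is at most $C\{R(\theta)\vee R(\hat\theta)\}=CR(\theta)$. The exceptional event adds at most $2A/n$ to the risk, and $R(\theta)\ge\Psi(\theta)\ge\lambda$. □

**Proof of Theorem 2.** Let $\tilde r=r'+\alpha_-(r)(r-r')$, $\tilde\theta=(M',\delta',\tilde r)$, $s_*=s_{\tilde\theta}$ and $\psi=\Psi(\tilde\theta)$. If $\psi=s_*\lambda$, then $s_*\lambda^{\delta'}\le M'$, and Lemma 5 gives the result.

Otherwise $\psi=J_{\tilde r}(s_*)$. Take $s=\lceil s_*/2\rceil$ and $\kappa=c_1\psi/\log n$. The number $x_0$ in Lemma 4 is a constant multiple of $\lambda/\log n$, and $2-\tilde r\le1$. Hence Lemma 4 applies for small $c_1$ and provides processes $Z^0$ and $Z^1$.

Let $e$ be the unit vector whose first $s$ entries equal $s^{-1/2}$. Consider
$$\mathbf X=\mathbf W+eZ^0\qquad\text{and}\qquad\mathbf X=\mathbf W+eZ^1, \tag{8}$$
observed at the times $l/n$ with standard normal noise. Their volatility matrices are the identity $\mathrm{Id}$ and $\mathrm{Id}+\kappa ee^T$.

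The first model belongs to $\mathcal L(\theta)$. The second belongs to $\mathcal L(\theta')$, because its row sums are at most $2$ and
$$(1+\kappa/s)^{\delta'}+(s-1)(\kappa/s)^{\delta'}\le2+\frac{s_*}2\Big(\frac\psi{s_*}\Big)^{\delta'}\le2+\frac{M'}2\le M'.$$
The data orthogonal to $e$ are independent of the data along $e$ and have the same law in both models. By Lemma 4, the total variation distance is at most $Cn^{-6}$. The two matrices are at spectral distance $\kappa$, so one of the two risks is at least $\kappa/4$. □

**Proof of Theorem 3.** We first reduce to finite families. Triples with $M>n$ have $\Psi=1$, and the trivial bound $2A$ covers them. For the others, round $\delta$ and $r$ up to multiples of $1/\lceil\log n\rceil$, and round $AM$ up to a power of two. This enlarges each class. By (2), it changes $\Psi$ by a bounded factor.

(a) With $\alpha\equiv1$, we have $\Omega_1(\theta,\theta')=\Psi(\theta')$ in the first case and $\Omega_1(\theta,\theta')=\Psi(\theta)$ in the second. Thus $R=\Psi$ satisfies (5).

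(b) The ratio of the second term in (2) to the first is a positive power of
$$M^{-(2-r)}\lambda^{(2-r)(2+\delta)-2}.$$
If $r_1\le r^*$, this quantity is at most one throughout $\Theta$, because $n^{-1/4}\le\lambda\le1$. Then $\Psi$ does not depend on $r$, and (5) holds for $R=C\Psi$ after rounding.

Now suppose $r_1>r^*$. Up to logarithms, the two terms in (2) are $n^{-e_1}$ and $n^{-e_2}$, where
$$e_1=\frac{1-\delta}4-\eta,\qquad e_2(\eta,r)=\frac{(2-r)(1-\delta)/2-r\eta}{2-\delta(2-r)} .$$
At the corner $(\eta_0,r_1)$ we have $0<e_2<e_1$. Where it is positive, $e_2$ is continuous and strictly decreasing in each argument. We can therefore choose $(\eta',r')$ in the rectangle, close to the corner, with $r'<r_1$, $e_2(\eta',r')=e_2(\eta_0,r_1)$, and still $e_2<e_1$.

The two classes have the same rate up to logarithms. The intermediate activity in Theorem 2 is strictly larger than $r'$, so the lower bound exceeds this common rate by a power of $n$. □

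**Proof of Theorem 4.** Let $r\ge r'$, $\psi=\Psi(\theta)\vee\Psi(\theta')$ and $s=s_{\theta'}$. Then $s\lambda$, $J_{r'}(s)$ and $\lambda^{2-r}$ are all at most $\psi$. Consequently,
$$\frac{J_r(s)}\psi\le\psi^{r/2-1}\lambda^{2-3r/2}\le\lambda^{-r(r-1)/2}.$$
Raising the activity can only decrease $s_{\theta'}$. Hence
$$\Omega_\alpha(\theta,\theta')\le1\wedge\max\{s\lambda,\ J_r(s)^\alpha J_{r'}(s)^{1-\alpha}\}\le\psi\,\lambda^{-\min\{\alpha r(r-1)/2,\ 2-r\}}.$$
For $\alpha=\alpha_+$, the minimum in the exponent is largest at $r=8/5$, where it equals $2/5$. For $\alpha\equiv1$, it is largest at $r=(\sqrt{17}-1)/2$, where it equals $(5-\sqrt{17})/2$. Since $\lambda\ge n^{-1/4}$, the upper bounds follow from Theorem 1 after rounding, with $R$ the stated multiple of $\Psi$.

For the lower bound, take $s=\lceil x_0^{-3/5}\rceil$, with $x_0$ as in Lemma 4, and
$$\theta=(4,0,8/5),\qquad\theta'=(s,0,16/13).$$
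By (2), both rates are at most $Cn^{-1/10}\log n$. The intermediate activity is $\tilde r=20/13$, and $s^{10/13}x_0^{6/13}\ge1$. Lemma 4 therefore allows $\kappa=c_0$. The models (8) belong to $\mathcal L(\theta)$ and $\mathcal L(\theta')$, so one of the two risks is at least $c_0/4$. □

**Proof of Proposition 1.** Apply Lemma 4 with $r'=r$, with $2$ in place of $s$, and with $\kappa=c_1\lambda^{2-r}/\log n$. Put
$$s=\big\lceil\tfrac12\min\{M\lambda^{-(2-r)\delta},\lambda^{-(2-r)}\}\big\rceil .$$
Add $Z^0/\sqrt2$, or $Z^1/\sqrt2$, to the first $s$ coordinates of $\mathbf W$, and observe as in (8). Both models belong to $\mathcal L(\theta)$. With $e$ as in (8), their values of $e^T\Gamma e$ differ by $s\kappa/2$.

For any one or two assets, the two laws of the data are within $Cn^{-6}$ in total variation. We may assume that the risk is at most one. The Cauchy–Schwarz inequality then shows that the two expectations of each $\check\Gamma_{ij}$ differ by at most $Cn^{-3}$. Those of $e^T\check\Gamma e$ differ by at most $Csn^{-3}$. Thus twice the risk is at least $s\kappa/2-Csn^{-3}$. □

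**Lemma 1.** *Under any model in $\mathcal P(\theta)$, the matrix $G=\Gamma$ satisfies (3) with probability at least $1-n^{-2}$.*

**Proof.** Fix $i$ and $v$ with $\rho:=\rho_r(s)\le1$. Write $J=J_r(s)$ and $U=\sqrt s\,u$. We repeatedly use $h\asymp\lambda^2/\log n$ and $s\le1/\lambda\le Ch^{-1/2}$.

*Decomposition.* We have $Z_{ik}=\int g_{ik}\,dX_i+\text{noise}$, and similarly $Z'_{ik}$ with a weight $g'_{ik}$. The weights are deterministic and supported in $(kh,(k+2)h]$. There they differ by $O(h)$ from $g_k(t)=\sin(\pi(t-kh)/(2h))$. Each noise part is a combination of $2m$ independent noises with coefficients $O(h)$. Put
$$D_k=\int g_{ik}\sum_jv_jg'_{jk}\,c_{ij}\,dt .$$
With $g_k$ set to zero outside its window, $\sum_kg_k^2=1$ on $[h,1-h]$. Since $\|c\|_\infty\le A$,
$$|D_k|\le Ch,\qquad\Big|\sum_kD_k-(\Gamma v)_i\Big|\le Ch. \tag{9}$$

Let $E_k$ denote expectation given all prices and noises up to time $kh$, including $\mathcal F^c_{kh}\vee\mathcal F^d_{kh}$. All moments below are conditional. With probability at least $1-Csh$, none of the assets involved has a jump larger than one in the window. In that case,
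$$Z_{ik}=\xi+x+d,\qquad v^TZ'_k=\xi'+y+d'.$$
Here $\xi,\xi'$ are the Brownian integrals plus noise, $x,y$ are the compensated small jumps, and the drifts satisfy $|d|\le Ch$ and $|d'|\le Csh$. The pair $(x,y)$ is centered and independent of $(\xi,\xi')$. The Burkholder–Davis–Gundy and Minkowski inequalities give
$$E_k|x|^r\le Ch,\qquad E_k|y|^r\le Chs^r. \tag{10}$$

*Mean.* Let $\zeta_k$ be the $k$th summand of $\hat C_i(v)$. Discarding the large jumps and the drifts changes $E_k\zeta_k$ by at most $C(uUsh+hU+shu)\le Chs\lambda$. Next, replace the noises one at a time by normal variables with the same variances. By Taylor's formula to third order, this changes the mean by at most
$$C(Uh^2/u^2+ush^2/U^2)\le Chs\lambda .$$
Now $\xi$ and $\xi'/\sqrt s$ are sub-Gaussian with variance parameter $Ch$.

Write $\phi_u(\xi+x)=\phi_u(\xi)+\Delta$ and $\phi_U(\xi'+y)=\phi_U(\xi')+\Delta'$. The product has four terms.

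1. For large $K$, the sub-Gaussian tails give $E_k\phi_u(\xi)\phi_U(\xi')=E_kD_k+O(h/n)$.

2. By Hölder's inequality and (10),
$$E_k|\Delta\Delta'|\le CE_k\big[(|x|\wedge u)(|y|\wedge U)\big]\le C\|x\|_r\,U^{2-r}\|y\|_r^{r-1}\le ChJ. \tag{11}$$

3. For $f=\phi$ or $f=\phi'$, we have $|f(z+w)-f(z)-wf'(z)|\le C|w|^r$. Since $x$ is centered and independent of $(\xi,\xi')$,
$$|E_k\Delta\phi_U(\xi')|\le CUu^{1-r}h\le ChJ.$$

4. The last term is $E_k\phi_u(\xi)H(\xi')$, where $H(z)=E_k\phi_U(z+y)-\phi_U(z)$. The inequality in item 3 gives
$$\sup|H|\le CU\varepsilon,\qquad\sup|H'|\le C\varepsilon,\qquad\varepsilon=hs^r/U^r\le CJ/\log n.$$
Replacing $\phi_u(\xi)$ by $\xi$ costs $O(h\varepsilon)$. Define $\xi_0,\xi_0'$ by replacing $\sigma$ with the process $\bar\sigma$ of Assumption 1(iii), for $t_0=kh$. These variables are conditionally jointly normal and centered. Moreover, $\|\xi-\xi_0\|_2\le Ch^{3/4}$ and $\|\xi'-\xi_0'\|_2\le C\sqrt s\,h^{3/4}$. This replacement therefore costs at most $C\varepsilon h\sqrt{s\log n}\,h^{1/4}\le ChJ$. Also, $|E_k\xi_0\xi_0'|\le|E_kD_k|+C\sqrt s\,h^{5/4}\le Ch$. Gaussian integration by parts now gives
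$$|E_k\xi_0H(\xi_0')|=|E_k\xi_0\xi_0'|\,|E_kH'(\xi_0')|\le ChJ.$$

Together, these bounds yield
$$|E_k(\zeta_k-D_k)|\le Ch\rho. \tag{12}$$

*Fluctuation.* Return to the original noises. Their independence gives $E_k(\xi^2+d^2)(\xi'^2+d'^2)\le Csh^2$. By (10), $E_k(x^2\wedge u^2)\le Ch$ and $E_k(y^2\wedge U^2)\le ChsJ\le Chs$. Using (11) for the product of the two jump terms, and including the large jumps, we get
$$|\zeta_k|\le CuU,\qquad E_k\zeta_k^2\le C(sh^2+uUh\rho).$$

Freedman's inequality [17] states the following. If martingale differences are bounded by $b$ and their conditional variances sum to at most $V$, then their sum exceeds $C(\sqrt{Vz}+bz)$ in absolute value with probability at most $2e^{-z}$. Apply it to the centered variables $\zeta_k-D_k$, separately for even and odd $k$, with $z=Cs\log n$. The resulting deviation is at most
$$C\big(\sqrt{(sh+uU\rho)z}+uUz\big)\le C\rho,$$
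because $uUz\le Cs\lambda\sqrt\lambda\log n\le Cs\lambda$. There are at most $p(2p)^s$ pairs $(i,v)$ for each $s$. A union bound, (9) and (12) complete the proof. □

**Lemma 2.** *(a) Under any $P\in\mathcal L(\theta)$, with probability at least $1-n^{-2}$, all the differences $|\hat\varphi_{i,v}-E_P\hat\varphi_{i,v}|$ are at most $C\sqrt s\lambda$.*

*(b) Let $P\in\mathcal L(\theta)$ and $P'\in\mathcal L(\theta')$ with $r\ge r'$, and let $\tilde r=r'+\alpha_+(r)(r-r')$. Suppose that $\rho_{\tilde r}(s)\le1$, and that the two means of $\hat\varphi_{i,v}$ differ by at most $2K_1\sqrt s\lambda$ at the four frequencies. Then $|((\Gamma-\Gamma')v)_i|\le C\rho_{\tilde r}(s)$.*

**Proof.** The summands with $k$ of the same parity are independent and bounded. Part (a) follows from Hoeffding's inequality and a union bound.

For (b), abbreviate $J_r=J_r(s)$, so that $J_1=\sqrt s\lambda$. Replace all weights $g_{jk},g'_{jk}$ by $g_k$. By (10) and the bound on the probability of large jumps, this changes each mean by $O(sh)$. Replacing the noises by normal variables changes it by $O(\sqrt h)$. Both errors are $O(J_1)$.

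The resulting characteristic function $\varphi$ does not depend on $k$. By the Lévy–Khintchine formula,
$$-\log|\varphi(a,a')|=\tfrac12Q(a,a')+\int\{1-\cos(ax+a'y)\}\,\Lambda(dx,dy).$$
Here $Q$ is a quadratic form with bounded coefficients and cross term $2aa'(\Gamma v)_i/\sqrt s$. The measure $\Lambda$ is the image of $dt\,F(dz)$, for $t\in(0,2h]$, under
$$(t,z)\mapsto h^{-1/2}g_0(t)\,(z_i,\ v^Tz/\sqrt s).$$
Separating the jumps larger than one and applying Minkowski's inequality gives
$$\int(|x|^r\wedge1)\,d\Lambda\le C\lambda^{2-r},\qquad\int(|y|^r\wedge1)\,d\Lambda\le CJ_r. \tag{13}$$
The same bounds hold for the measure $\Lambda'$ of $P'$, with $r'$ in place of $r$.

Since $J_{r'}\le1$, the characteristic function of $P'$ is bounded away from zero at the four frequencies. As $J_1\le\sqrt\lambda\to0$, the two values of $\log|\varphi|$ differ by $O(J_1)$. Subtracting the identities at $(1,1)$ and $(1,-1)$ gives
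$$|((\Gamma-\Gamma')v)_i|\le Cs\lambda+\sqrt s\int|\sin x\sin y|\,d(\Lambda+\Lambda'). \tag{14}$$
Next, use
$$\sin^4y=\tfrac12(1-\cos2y)-\tfrac18(1-\cos4y).$$
The same combination of the identities at $(0,2)$ and $(0,4)$ cancels $Q$. Hence
$$\int\sin^4y\,d\Lambda\le\int\sin^4y\,d\Lambda'+CJ_1\le CJ_{r'}. \tag{15}$$

Let $q=r/(r-1)$. By (13), $\sqrt s\,\|\sin x\|_{L^r(\Lambda)}\le CJ_r^{1/r}$. If $r\le4/3$, then $q\ge4$, and (15) gives $\|\sin y\|_{L^q(\Lambda)}\le CJ_{r'}^{1-1/r}$. If $r>4/3$, interpolate the $L^q$ norm between the $L^r$ bound (13) and the $L^4$ bound (15). In both cases, Hölder's inequality yields
$$\sqrt s\int|\sin x\sin y|\,d\Lambda\le CJ_r^{\alpha_+}J_{r'}^{1-\alpha_+}=CJ_{\tilde r}.$$
For $\Lambda'$, Hölder's inequality and (13) alone give the bound $CJ_{r'}$. Substituting into (14) proves the claim. □

Let $f_l\in\mathbb R^n$ be the indicator vector of $\{l,\dots,n\}$. The covariance matrix of a standard Brownian motion observed at the times $l/n$ with standard normal noise is $\Sigma=\mathrm{Id}+n^{-1}\sum_lf_lf_l^T$.

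**Lemma 3.** *For every $l$, $f_l^T\Sigma^{-1}f_l\le3\sqrt n$. Equivalently, $\Sigma\succeq f_lf_l^T/(3\sqrt n)$.*

**Proof.** Let $k=\lceil\sqrt n\rceil$ and $f_j=0$ for $j>n$. Then $f_l=k^{-1}\sum_{j=l}^{l+k-1}f_j+w$ with $|w|^2\le k$. By the Cauchy–Schwarz inequality, $(z^Tf_l)^2\le(n/k+k)\,z^T\Sigma z$ for every $z$. □

**Lemma 4.** *Let $1\le r'\le r\le2$, $\tilde r=r'+\alpha_-(r)(r-r')$, $s\ge1$ and $x_0=(72\sqrt n\log n)^{-1/2}$. Suppose that*
$$0<\kappa\le c_0\min\{1,\ s^{\tilde r/2}x_0^{2-\tilde r}\}.$$
*Then there are symmetric real Lévy processes $Z^0,Z^1$, with Gaussian variances $0$ and $\kappa$, whose Lévy measures satisfy*
$$\int(|z/\sqrt s|^r\wedge1)F^0(dz)\le1,\qquad\int(|z/\sqrt s|^{r'}\wedge1)F^1(dz)\le1.$$
*After an independent $N(0,\Sigma)$ vector is added, the laws of $(Z^0(l/n))_{l\le n}$ and $(Z^1(l/n))_{l\le n}$ are within $Cn^{-6}$ in total variation.*

**Proof.** Put $y=x_0/\sqrt s$ and $\tau=y^{(r-r')/(4-r)}\in(0,1]$. Let $S_x$ be the probability measure with equal masses at $\pm x$.

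The even function
$$q_\tau(w)=\tau^{-4}\{(\tau w)^2/2-1+\cos\tau w\}$$
vanishes at zero, and each of its derivatives is bounded on $[-\pi,\pi]$ uniformly in $\tau$. Multiply it by a fixed smooth even cutoff that equals one on $[-1,1]$ and is supported in $[-2,2]$. Expanding the product in a Fourier series gives
$$q_\tau(w)=\sum_{k\ge1}a_k(1-\cos kw)\quad(|w|\le1),\qquad|a_k|\le Ck^{-5}.$$
Define a signed measure $\chi=\chi^+-\chi^-$ and two Lévy measures by
$$\chi=\frac{\kappa\tau^2}{x_0^2}\sum_ka_kS_{kx_0},\qquad F^0=\frac\kappa{(\tau x_0)^2}S_{\tau x_0}+\chi^+,\qquad F^1=\chi^- .$$
For $|t|\le1/x_0$, the Fourier identity says that
$$\int(1-\cos tz)F^0(dz)=\frac{\kappa t^2}2+\int(1-\cos tz)F^1(dz). \tag{16}$$
Both processes have variance at most $C$ at time one.

We now check the activities. We have $\kappa/s\le c_0y^{2-\tilde r}$, $y^{r-\tilde r}=\tau^{2-r}$ and $y^{\tilde r-r'}=\tau^2$. The first part of $F^0$ therefore contributes at most $(\kappa/s)(\tau y)^{r-2}\le c_0$. Also,
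$$\int|z/\sqrt s|^{r'}\,d|\chi|\le C(\kappa/s)\tau^2y^{r'-2}\le Cc_0 .$$
Since $|z|^r\wedge1\le|z|^{r'}$, both activity bounds hold for small $c_0$.

To bound the total variation, replace the $n$ increments of $Z^0$ by those of $Z^1$, one at a time. The $l$th increment enters the data in the direction $f_l$. By Lemma 3, the Gaussian vector contains an independent summand $\xi f_l$ with $\xi\sim N(0,\varsigma^2)$ and $\varsigma^2=1/(3\sqrt n)$. Each replacement thus costs at most the total variation distance between $\xi+Z^0(1/n)$ and $\xi+Z^1(1/n)$.

By (16) and Fourier inversion, the densities of these two variables differ uniformly by at most
$$C\int_{|t|>1/x_0}e^{-\varsigma^2t^2/2}dt\le Cn^{1/4-12}.$$
Integrate this bound over $[-n^4,n^4]$, and use Chebyshev's inequality outside that interval. Each replacement costs at most $Cn^{-7}$, and summing over $l$ finishes the proof. □

**Lemma 5.** *If $1\le s_*\le1/\lambda$ and $s_*\lambda^\delta\le M$, then every estimator satisfies $\mathcal R^L(\check\Gamma,\theta)\ge c_1s_*\lambda$.*

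**Proof.** Use continuous prices with constant volatility, observed at the times $l/n$ with standard normal noise. Take two disjoint groups of $q=\lfloor p/2\rfloor$ assets, called rows and columns. Let $s=\lceil s_*/8\rceil$ and $\gamma=\lambda/8$.

Draw $s$-element sets of columns $S_1,\dots,S_q$ uniformly, subject to no column being used more than $2s$ times. Independently, draw fair bits $\omega_1,\dots,\omega_q$. Give $\Gamma$ a unit diagonal, set $\Gamma_{ij}=\Gamma_{ji}=\gamma\omega_i$ for $j\in S_i$, and set all other entries to zero. Since $2s\gamma\le1/2$ and $1+2s\gamma^\delta\le3+M/4\le M$, these models belong to $\mathcal L(\theta)$.

Let $\mathbf 1$ be the indicator vector of the columns. Then
$$\|\check\Gamma-\Gamma\|_2^2\ge q^{-1}\sum_{i\le q}\big((\check\Gamma\mathbf 1)_i-\omega_is\gamma\big)^2 .$$
It therefore suffices to show that, given the sets and bits of all other rows, the laws of the data under $\omega_i=0$ and $\omega_i=1$ have $\chi^2$-divergence $o(1)$. Under this conditioning, $S_i$ is a uniform $s$-subset of at least $q/2$ available columns.

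Diagonalizing $\Sigma$ turns the data into independent vectors with laws $N(0,\mathrm{Id}+d_k(\Gamma-\mathrm{Id}))$, where the $d_k\in[0,1]$ are the eigenvalues of $\mathrm{Id}-\Sigma^{-1}$. Lemma 3 gives $\sum_kd_k\le3\sqrt n$.

Let $B$ be $\Gamma-\mathrm{Id}$ with asset $i$ removed. It is symmetric and nonnegative, with row sums at most $1/2$. For two choices $S,S'$ of $S_i$, a Gaussian integral shows that the product of the two likelihood ratios has expectation, under $\omega_i=0$,
$$\prod_k\big\{1-d_k^2\gamma^2\,\mathbf 1_S^T(\mathrm{Id}+d_kB)^{-1}\mathbf 1_{S'}\big\}^{-1}\le\exp\Big(t\sum_{j\in S}w_j\Big).$$
Here $t=6\sqrt n\gamma^2\le\frac18\log n$ and $w=\sum_{l\ge0}B^l\mathbf 1_{S'}$. The vector $w$ satisfies $0\le w_j\le2$ and $\sum_jw_j\le2s$.

The expectation of a convex function of a sum sampled without replacement is at most its value under sampling with replacement ([18], Theorem 4). The average over $S$ is thus at most
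$$(1+2se^{2t}/q)^s\le\exp(2s^2n^{1/4}/q)=1+o(1),$$
because $s\le n^{1/4}$ and $p\ge n$. □

## 6. Conclusions

Under Assumptions 1–3, we determined when a large sparse volatility matrix can be estimated at its minimax rate without prior knowledge of its sparsity and of the jump activity. First, truncation of portfolio returns attains that rate within a factor $\log n$. Second, knowledge of either quantity is enough. Finally, knowledge of neither costs a power of $n$, and for Lévy prices the exponent is exactly $1/10$.

Some questions remain open. With stochastic characteristics, the exponent is located only between $1/10$ and $(5-\sqrt{17})/8$. For Lévy prices, our necessary and sufficient conditions on risk profiles differ when the larger of two distinct activities lies in $(1,4/3)$. We also do not know which of these rates can be attained in polynomial time, or without independence of the continuous and jump parts.
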